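\documentclass{amsart}

\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\un}{\underline{n}}
\newcommand{\sco}{\mathsf{s}}
\newcommand{\eps}{\epsilon}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\clip}{\operatorname{clip}}

\title{How many nodes of a wide heavy-tailed neural network are independent?}
\author{Claude}
\date{Autonomous unpublished manuscript}

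\begin{document}
\pagestyle{plain}

\begin{abstract}
In the infinite-width limit of a multi-layer perceptron with weights in the domain of attraction of a symmetric stable law, any fixed number of nodes of a layer become independent. We ask how many nodes can be observed together before independence fails in total variation. For symmetric unimodal weights, saturating activations such as $\tanh$, any fixed depth and layer-dependent tail indices, we determine the order of this threshold. For $\alpha$-stable weights with $\alpha<2$, width $n$ and $k$ inputs, it is $n$ if $k<2\alpha+1$, it is $n/\sqrt{\log n}$ if $k=2\alpha+1$, and it is $n^{1/2+\alpha/(k-1)}$ if $k>2\alpha+1$. Above the threshold, the nodes are asymptotically singular to every i.i.d.\ sample. The threshold has order $n$ for every $k$ if and only if the weights have finite moments of all orders below three. Thus independence can fail early even when the limit is Gaussian.
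\end{abstract}

\maketitle

\section{Introduction}

A randomly initialized neural network simplifies as its layers become wide. Neal \cite{Nea96} observed that finite-variance weights lead to a Gaussian process and heavy-tailed weights to a stable one. Favaro, Fortini and Peluchetti \cite{FFP20,FFP23} established the stable limit for deep multi-layer perceptrons (MLPs) with symmetric $\alpha$-stable (S$\alpha$S) weights. Jung, Lee, Lee and Yang \cite{JLLY21} showed that it is universal: the weights of layer $\ell$ need only lie in the domain of attraction of a symmetric stable law, whose index $\alpha_\ell\in(0,2]$ may change with $\ell$. Their theorem says that the pre-activations at all nodes of a layer converge to an i.i.d.\ sequence.

That convergence is in the product topology, so it concerns finitely many nodes at a time. The proof extends each layer to an infinite exchangeable sequence, and at finite width the directing measure of this sequence is random. Sufficiently many nodes must therefore reveal a dependence. We ask how many are needed. In particular, if all layers have width $n$, does a whole layer look like an i.i.d.\ sample?

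Since the directing measure is built from $n$ random vectors, one expects it to fluctuate on the scale $n^{-1/2}$, and hence expects $o(n)$ nodes to be independent. We show that this is correct for one input and can be wrong for several. If the network is evaluated at $k\ge2$ inputs, the threshold is
\begin{equation}\label{eq:threshold}
m_*(n):=n\left(1+\int_1^n\Big[n\,\P\big(|W|>a_n s^{1/(k-1)}\big)\Big]^2ds\right)^{-1/2},
\end{equation}
where $W$ is a weight entering the observed layer and $a_n$ is its normalization. For Cauchy weights this is of order $n$ for two inputs, $n/\sqrt{\log n}$ for three, $n^{5/6}$ for four and $n^{3/4}$ for five. The tail indices of the earlier layers play no role.

The closest results that we know are as follows. For stable weights, \cite{FFP23} gives sup-norm convergence rates for a single node. For Gaussian limits there are quantitative central limit theorems, such as \cite{FHMNP23,Cel26}, and finite-width corrections that include cross-node cumulants \cite{NO26}. For linear networks with Gaussian weights, Li and Woodruff \cite{LW21} bound the total variation distance from an i.i.d.\ array by $C\sqrt{mk/n}$, where $m$ is the number of nodes. For fixed $k$ they obtain the threshold $n$. We know of no earlier result on a growing number of nodes in the heavy-tailed setting.

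Outside neural networks, our question is one of increasing propagation of chaos \cite{BZ99,Lac23}. The extreme values $\sqrt n$ and $n$ of \eqref{eq:threshold} are the two thresholds in the finite de Finetti theorems of Diaconis and Freedman \cite{DF80}, for arbitrary and for finite alphabets. Han and Niles-Weed \cite{HN24} showed that observation through a fixed noisy channel can raise the first threshold to the second. A heavy-tailed layer acts as a family of noisy channels with unbounded resolution, and this produces the exponents in between. An additional difficulty is that the noise in these channels is itself generated by the preceding layer.

\vspace{2mm}
\paragraph{\bf Notation} We write $\TV$ for total variation distance and $H$ for Hellinger distance, with $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Recall that $\TV\le H$, that $H^2\le\min(2\TV,\chi^2)$, and that $H^2$ is jointly convex, subadditive over products and nonincreasing under Markov kernels. We write $Qf=\int f\,dQ$, and $\psi_X$ for the characteristic function of $X$. The positive constants $c,C$ may change from line to line. They may depend on the laws of the parameters, the activation, the inputs and the layer, but not on the widths or the number of observed nodes. Widths are always assumed large enough.

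\section{The Model: Heavy-tailed Multi-layer Perceptrons at Several Inputs}\label{sec:model}

We use the MLP of \cite{JLLY21}, with a shape condition on the weights and a saturation condition on the activation.

\begin{enumerate}
\item (Weights and Biases) All parameters are independent. In layer $\ell$, the weights $W^{(\ell)}_{ij}$ are copies of a random variable $W$ with an even density that is nonincreasing on $(0,\infty)$. Either $\P(|W|>t)$ is regularly varying with index $-\alpha_\ell\in[-2,0)$, or $\E W^2<\infty$, in which case $\alpha_\ell:=2$. Stable, Student, Gaussian and uniform weights are all covered. The biases $B_i^{(\ell)}$ are i.i.d.\ nondegenerate S$\alpha_\ell$S variables.

\item (Scaling) With $\alpha=\alpha_\ell$, let $a_n=a_n(\ell)$ be the infimum of those $t>0$ for which
\[
\P(|W|>t)\le \frac1n\quad(\alpha<2),\qquad \frac1{t^{2}}\int_0^t y\,\P(|W|>y)\,dy\le\frac1n\quad(\alpha=2).
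\]
Then $a_n=n^{1/\alpha+o(1)}$ and $a_n\ge c\sqrt n$. By \cite[Lemma A.2]{JLLY21}, there is $c_\alpha>0$ such that
\begin{equation}\label{eq:cf}
n\big(1-\psi_W(t/a_n)\big)\to c_\alpha|t|^\alpha\quad\text{locally uniformly.}
\end{equation}
Put
\[
\pi(t):=n\,\P(|W|>a_nt),\qquad g(t):=n\,\E\big[(W/(a_nt))^2\wedge1\big],\qquad \gamma:=\alpha/3 .
\]
By Karamata's theorem, $x\mapsto\E[(W/x)^2\wedge1]$ is regularly varying with index $-\alpha$ and $g(1)$ has a positive finite limit. Potter's bounds \cite[Section 1.5]{BGT87} therefore give
\begin{equation}\label{eq:potter}
\pi(t)\le g(t)\le Ct^{-\gamma}\quad(t\ge1),\qquad g(t)\ge ct^{-\gamma}\quad(n^{-1/2}\le t\le1).
\end{equation}
Also $\pi(t)\le g(t)\le Ct^{-2}$ for $t\le1$.

\item (Activation) The function $\phi$ is continuous, and is $C^1$ near $0$ with $\phi'(0)\ne0$. It saturates quickly, in the sense that
\[
\osc(T):=\sup\{|\phi(y)-\phi(y')|: y,y'\ge T\text{ or }y,y'\le-T\}=O(T^{-p})
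\]
for every $p$. Examples are $\tanh$, the logistic function, the error function and the hard $\tanh$. We apply $\phi$ to vectors coordinatewise.

\item (Layers) Fix distinct inputs $\bx_1,\dots,\bx_k\in\R^I$, and let $\ind=(1,\dots,1)\in\R^k$. Layer $\ell$ has width $n_\ell$. The pre-activations $\bY_i^{(\ell)}\in\R^k$ are
\begin{align*}
\bY_i^{(1)}&:=\big(\langle W_{i\cdot}^{(1)},\bx_s\rangle\big)_{s\le k}+B_i^{(1)}\ind,\\
\bY_i^{(\ell)}&:=\frac1{a_{n_{\ell-1}}(\ell)}\sum_{j=1}^{n_{\ell-1}}W_{ij}^{(\ell)}\phi\big(\bY_j^{(\ell-1)}\big)+B_i^{(\ell)}\ind,\qquad\ell\ge2.
\end{align*}
As in \cite{FFP20,JLLY21}, these are defined for all $i\ge1$, although only $i\le n_\ell$ are used by the next layer.

\item (Directing Measures) Given the earlier layers, the vectors $\bY^{(\ell)}_i$, $i\ge1$, are i.i.d. We denote their conditional law by $\xi^{(\ell)}$ and their marginal law by $\nu^{(\ell)}=\E\xi^{(\ell)}$. The measure $\xi^{(1)}$ is deterministic.
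\end{enumerate}

\section{The Threshold for Independence}

Fix $\ell\ge2$, and let
\[
n:=n_{\ell-1},\qquad \un:=\min(n_1,\dots,n_{\ell-1}),\qquad P_m:=\Law\big(\bY_1^{(\ell)},\dots,\bY_m^{(\ell)}\big).
\]
For $k\ge2$, define $m_*(n)$ by \eqref{eq:threshold}, using the weights of layer $\ell$. For $k=1$, put $m_*(n):=n$.

\begin{theorem}\label{thm:main}
\textup{(i)} For all $m\ge1$,
\begin{equation}\label{eq:upper}
\TV\big(P_m,(\nu^{(\ell)})^{\otimes m}\big)\le C\left(\sqrt{\frac m{\un}}+\frac m{m_*(n)}\right).
\end{equation}
\textup{(ii)} Suppose that $\ell\ge3$, or that $\ell=2$ and the inputs are affinely independent. If $\un\to\infty$ and $m/m_*(n)\to\infty$, then
\[
\inf_Q\TV\big(P_m,Q^{\otimes m}\big)\to1,
\]
where the infimum is over all probability measures on $\R^k$.
\end{theorem}

The two parts match whenever $m_*(n)=O(\un)$, and in particular when the widths are comparable. If an earlier layer is much narrower than $m_*(n)$, both parts still hold, but we do not claim that they locate the threshold.

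\begin{corollary}\label{cor:examples}
Let $k\ge2$, and let $W$ be a weight of layer $\ell$.
\begin{enumerate}
\item[(a)] If $\P(|W|>t)\asymp t^{-\alpha}$ with $\alpha<2$, then
\[
m_*(n)\asymp\begin{cases}n,&k<2\alpha+1,\\ n/\sqrt{\log n},&k=2\alpha+1,\\ n^{1/2+\alpha/(k-1)},&k>2\alpha+1.\end{cases}
\]
\item[(b)] If $\P(|W|>t)$ is regularly varying with any index $-\tau<0$, then
\[
\frac{\log m_*(n)}{\log n}\to\min\left\{1,\ \frac{\max(\tau-1,1)}2+\frac\tau{k-1}\right\}.
\]
\item[(c)] We have $m_*(n)\asymp n$ for every $k$ if and only if $\E|W|^p<\infty$ for every $p<3$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $d=k-1$. In (a) we have $\pi(t)\asymp t^{-\alpha}$ for $t\ge1$. In (b) we have $\pi(t)=n^{1-\tau/\min(\tau,2)+o(1)}t^{-\tau}$ uniformly for $1\le t\le n$. Substituting in \eqref{eq:threshold} gives both claims.

If $\E|W|^p<\infty$ with $p>2$, then $\pi(t)\le Cn^{1-p/2}t^{-p}$. The integral in \eqref{eq:threshold} is then bounded once $p+2p/d>3$. Conversely, if the integral is bounded, monotonicity gives $\P(|W|>a_nn^{1/d})\le Cn^{-3/2}$. If this holds for every $d$, then all moments of order below $3\alpha/2$ are finite, which forces $\alpha=2$.
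\end{proof}

\begin{remark}
Consider equal widths and inputs as in Theorem~\ref{thm:main}(ii). With $\alpha$-stable weights, $\alpha<2$, and $k\ge2\alpha+1$, a whole layer is asymptotically singular to every i.i.d.\ sample. Five inputs suffice for every $\alpha<2$. The same happens with twelve inputs for Student weights with $5/2$ degrees of freedom, although such a network has a Gaussian limit.
\end{remark}

\begin{remark}
We compare $P_m$ with the product of its own marginals because convergence to a stable law can be very slow within its domain of attraction. For exactly stable weights, $\nu^{(\ell)}$ may be replaced by the infinite-width limit. See Theorem~\ref{thm:stable}.
\end{remark}

\vspace{2mm}
\paragraph{\bf Heuristic of the proof}
Let $v_j=\phi(\bY_j^{(\ell-1)})$. If $|W_{ij}|\approx ta_n$ with $t$ large, then node $i$ is a large multiple of $v_j$ plus noise of order one. It displays the direction of $v_j$ to accuracy $1/t$. (This clustering of extremes is familiar from linear factor models \cite{ADS21}.) About $N=m\pi(t)$ of the observed nodes have such a weight, and there are $M=t^{k-1}$ distinguishable directions. For independent nodes, the number of pairs with the same direction fluctuates by about $N/\sqrt M$. In the network there are about $N^2/n$ additional pairs, formed by nodes that display the same $v_j$. The signal-to-noise ratio is thus $N\sqrt M/n$, and greater resolution stops helping when $M=n$. Adding the squared ratios over dyadic $t$ gives $(m/m_*(n))^2$.

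To prove (i), we show that the weights of size at most $a_n$ can be replaced by independent noise at a cost of $\sqrt{m/n}$. The remaining weights then form a noisy birthday problem, which is solved in Lemma~\ref{lem:birthday}. Earlier layers are controlled in a metric that discounts the saturated region of $\phi$. To prove (ii), we use a multi-scale version of the coincidence tests for discrete distributions (see \cite{Pan08}).

\section{Independence Below the Threshold}\label{sec:upper}

We begin with a single layer, of fan-in $n$, and drop its index. Put $V:=\sqrt k\sup|\phi|$. For $v=(v_1,\dots,v_n)$ with $|v_j|\le V$, let
\[
\xi_v:=\Law\Big(a_n^{-1}\sum_{j\le n}W_jv_j+B\ind\Big).
\]
For a law $\zeta$ on $\R^k$, let $\cT\zeta:=\E\xi_v$, where $v_j=\phi(X_j)$ and the $X_j$ are i.i.d.\ with law $\zeta$. We write $\cT_\ell$ when the layer matters.

We call $\zeta$ \emph{spread} if $\int\phi(x)\phi(x)^\top\zeta(dx)\succeq\delta\,\mathrm{Id}$. We call a list of vectors spread if its empirical second-moment matrix satisfies such a bound. Here $\delta>0$ does not depend on the widths, and constants may depend on it. If $\zeta$ is spread, then by Hoeffding's inequality a list of at least $n/4$ i.i.d.\ copies of $\phi(X_1)$ is spread, with $\delta/2$ in place of $\delta$, outside an event of probability $Ce^{-cn}$.

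By Khintchine's representation of unimodal laws \cite[V.9]{Fel71}, we can write
\[
W_j/a_n=r_jU_j,
\]
where $r_j>0$ and $U_j$ is independent of $r_j$ and uniform on $[-1,1]$. We have $n\P(r_1>t)\le2\pi(t/2)$ and $g(t)\le n\E[(r_1/t)^2\wedge1]\le3g(t)$. We call the $j$-th weight \emph{small} if $r_j\le1$ and \emph{large} otherwise. The number of large weights is binomial with bounded mean.

The smoothing produced by the small weights is measured as follows. For a finite family $x=(x_j)$ in $\R^k$, let $K_q(x)$ be the least $K\ge2$ such that $\sum_j|x_j|^2\le K$ and there are $q$ disjoint index sets $G$ with
\begin{equation}\label{eq:K}
\sum_{j\in G}x_jx_j^\top\succeq K^{-1}\mathrm{Id}.
\end{equation}
Set $K_q(x)=\infty$ if there is no such $K$. Let
\[
q_0:=4k+8,\qquad w(y):=(1+|y|)^{-k-1}.
\]
Lemma~\ref{lem:smooth} bounds the density of $\sum_jU_jx_j$ in terms of $w$ and powers of $K_{q_0}(x)$. Lemma~\ref{lem:moments} bounds the moments of $K_q\wedge n$.

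\begin{lemma}\label{lem:small}
Let $\zeta$ be spread and $n/2\le n'\le n$. Let $S=\sum_{j\le n'}r_jU_jv_j$, where $v_j=\phi(X_j)$ as above and the $r_j$ are conditioned to be at most $1$. Then
\[
\E H^2\big(\Law(S\mid v),\Law(S)\big)\le C/n .
\]
\end{lemma}

\begin{proof}
Let $h$ be the density of $S$ given $(r,v)$ if the $v_j$ span $\R^k$, and let $h=0$ otherwise. Put $p_v=\E_rh$, where $\E_r$ integrates over $r$ only. The omitted event has probability at most $Ce^{-cn}$, so it suffices to bound $\E\int(\sqrt{p_v}-\sqrt{\E p_v})^2$. This is at most $2\int\Var\sqrt{p_v}$. Let $v^{(j)}$ be $v$ with its $j$-th entry resampled. The Efron--Stein inequality \cite[Theorem 3.1]{BLM13} gives
\begin{equation}\label{eq:ES}
\int\Var\sqrt{p_v}\le\E\sum_j\int\frac{(p_v-p_{v^{(j)}})_+^2}{p_v}.
\end{equation}
The sum is always at most $n$, so we may assume that $v$ is spread.

Let $K^{(j)}:=K_{q_0}((r_iv_i)_{i\ne j})$, which does not depend on $r_j$, and let $\Lambda:=\sum_ir_i^2$. Let $h^{(j)}$ correspond to $v^{(j)}$. On $\{K^{(j)}<n\}$, inequality \eqref{eq:pointwise} gives $(h-h^{(j)})_+\le(K^{(j)})^Cr_j^2\sqrt{wh}$. Elsewhere we use $(h-h^{(j)})_+\le h$. By Cauchy--Schwarz,
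\[
(p_v-p_{v^{(j)}})_+^2\le2w\,\E_r\Big[\frac{r_j^2}\Lambda h\Big]\,\E_r\big[r_j^2\Lambda(K^{(j)}\wedge n)^{C}\big]+2p_v\,\E_r\big[h;K^{(j)}\ge n\big].
\]
We have $\E r_j^2\le C/n$ and $\Lambda\le1+\sum_{i\ne j}r_i^2$, and the last sum has bounded moments. By Lemma~\ref{lem:moments}, the second expectation on the right is therefore at most $C/n$. Since $\sum_j\E_r[r_j^2h/\Lambda]=p_v$, the sum in \eqref{eq:ES} is at most
\[
\frac Cn\int w+2\sum_j\P(K^{(j)}\ge n\mid v)\le\frac Cn.\qedhere
\]
\end{proof}

To pass from one layer to the next we need a distance weaker than $H$. Let $\clip_T$ project each coordinate onto $[-T,T]$, and let $H_T(\zeta,\zeta')$ be the Hellinger distance between the images of $\zeta$ and $\zeta'$ under $\clip_T$. Define
\[
D(\zeta,\zeta')^2:=\sum_{T=1,2,4,\dots}T^{-k-1}H_T(\zeta,\zeta')^2 .
\]
This is a metric, and $D^2\le2H^2$.

\begin{lemma}\label{lem:layer}
If $\zeta$ is spread and $v_j=\phi(X_j)$ with $X_j$ i.i.d.\ of law $\zeta$, then
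\begin{align}
\TV\big(\E\,\xi_v^{\otimes m},(\cT\zeta)^{\otimes m}\big)&\le C\big(\sqrt{m/n}+m/m_*(n)\big),\label{eq:layerTV}\\
\E D(\xi_v,\cT\zeta)^2&\le C/n.\label{eq:layerD}
\end{align}
\end{lemma}

\begin{proof}
We may assume $m\le n$. Let $N_i$ be the number of large weights of node $i$. List their positions in random order as $J_{ia}$, $a\le N_i$, and write the corresponding normalized weights as $r_{ia}U_{ia}$. Node $i$ equals
\[
S_i+\sum_{a\le N_i}r_{ia}U_{ia}v_{J_{ia}}+B_i\ind,
\]
where $S_i$ collects the small weights. We condition on the $N_i$ and assume that all of them are at most $n/2$. The contrary event has probability at most $Cm/n$.

\smallskip\noindent{\bf Small weights:}
Replace each $S_i$ by a sum $\tilde S_i$ of $n-N_i$ terms of the same kind, in which all the $v_j$ are replaced by fresh independent copies. Given $v$ and the positions, the $S_i$ are independent. By Lemma~\ref{lem:small} and the subadditivity of $H^2$, the replacement costs at most $C\sqrt{m/n}$ in total variation. The $\tilde S_i$ are now independent of $v$ and of the positions. Next replace the positions, which are distinct within each node, by i.i.d.\ uniform elements of $\{1,\dots,n\}$. This costs at most $\sum_i\E N_i^2/n\le Cm/n$.

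\smallskip\noindent{\bf Large weights:}
Write $\tilde S_i=\sum_j\tilde U_{ij}\tilde x_{ij}$ with $\tilde U_{ij}$ uniform, and let $K_i:=K_{q_0N_i}((\tilde x_{ij})_j)$ when $N_i\ge1$. Condition also on all the $\tilde x_{ij}$ and $r_{ia}$. If $K_i<\infty$, give $q_0$ of the index sets in \eqref{eq:K} to each large weight of node $i$, and let $\tilde S_{ia}$ be the corresponding part of $\tilde S_i$. Otherwise set $\tilde S_{ia}=0$. Then node $i$ is the sum of the vectors
\[
Z_{ia}:=r_{ia}U_{ia}v_{J_{ia}}+\tilde S_{ia},\qquad a\le N_i,
\]
and an independent remainder. The $Z_{ia}$ have the form considered in Lemma~\ref{lem:birthday}. Replacing their joint law by the product of its marginals amounts to replacing each $v_{J_{ia}}$ by an independent copy. This makes the nodes i.i.d.\ with law $\cT\zeta$.

We now compute the numbers $M_{ia}$ in that lemma. Write $r=r_{ia}$. By Lemma~\ref{lem:smooth}, the density of $Z_{ia}$ given $v_{J_{ia}}=u$ is at most $K_i^C\int_{-1}^1w(z-rsu)\,ds$. If $|z|\ge2r|u|$, the integral is at most $2w(z/2)$. Otherwise $|z|\le2rV$, and the integral is at most $\min(2,C/(r|u|))\le C/(1+|z|)$. Integrating these bounds over $z$ shows that we may take
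\[
M_{ia}=K_i^CM(r_{ia}),\qquad M(r):=\begin{cases}r^{k-1},&k\ge2,\\1+\log r,&k=1.\end{cases}
\]
For independent copies $r,r'$ of $r_1$ we have
\begin{equation}\label{eq:pair}
n^2\,\E\big[M(r)\wedge M(r')\wedge n;\ r,r'>1\big]\le C\,(n/m_*(n))^2 .
\end{equation}
Indeed, for $k\ge2$ the left side is at most $C+4\int_1^n\pi(s^{1/(k-1)}/2)^2ds$, and we change variables. For $k=1$ it is bounded, by \eqref{eq:potter}.

Let $\Delta$ be as in Lemma~\ref{lem:birthday}. Pairs of large weights within one node contribute at most $\sum_i\E N_i^2/n\le Cm/n$ to $\E\Delta^2$. For pairs in different nodes, use
\[
M_{ia}\wedge M_{i'a'}\wedge n\le(K_i\wedge n)^C(K_{i'}\wedge n)^C\big(M(r_{ia})\wedge M(r_{i'a'})\wedge n\big).
\]
Given $N_i$, the $r_{ia}$ have the law of $r$ given $r>1$ and are independent of $K_i$. By Lemma~\ref{lem:moments},
\[
\E\big[N_i(K_i\wedge n)^C;\ 1\le N_i\le n/2\big]\le C\,\E N_i^{C}\le Cn\P(r>1).
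\]
Together with \eqref{eq:pair}, this gives $\E\Delta^2\le Cm/n+C(m/m_*(n))^2$. This proves \eqref{eq:layerTV}.

\smallskip\noindent{\bf Proof of \eqref{eq:layerD}:}
Consider one node, and let $\xi_v'$ be its law given $v$ after $S_1$ alone has been replaced by $\tilde S_1$. Then $\E\xi'_v=\cT\zeta$, and $\E H^2(\xi_v,\xi_v')\le C/n$ by Lemma~\ref{lem:small} and convexity.

Condition on $N_1$, the $\tilde x_{1j}$, the values of the large weights and the bias. If $N_1=0$, the node does not depend on $v$. Suppose that $1\le N_1\le n/2$ and $K_1<n$. Use the reference measure $(\mathrm{Leb}|_{(-T,T)}+\delta_T+\delta_{-T})^{\otimes k}$, of mass $(2T+2)^k$. The density of the clipped node given $v$ is an average over the distinct positions $J_{1a}$. At each point it is thus a $U$-statistic of order $N_1$ in $v$, whose kernel lies in $[0,K_1^C]$ by Lemma~\ref{lem:smooth}. By Hoeffding's variance bound \cite{Hoe48}, its variance is at most $(N_1/n)K_1^C$ times its mean. The expected $\chi^2$-divergence from the mean is therefore at most $(N_1/n)K_1^C(2T+2)^k$.

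In the remaining cases we use $H^2\le2$. Convexity and Lemma~\ref{lem:moments} give $\E H_T(\xi_v',\cT\zeta)^2\le CT^k/n$, and we sum over $T$.
\end{proof}

The next lemma says that one layer turns closeness in $D$ into closeness in $H$. It is here that we use the rate at which $\phi$ saturates.

\begin{lemma}\label{lem:lipschitz}
If $\zeta_0$ and $\zeta_1$ are spread, then $H^2(\cT\zeta_0,\cT\zeta_1)\le CD(\zeta_0,\zeta_1)^2+C/n$.
\end{lemma}

\begin{proof}
For $0<t<1$, the law $\zeta_t:=(1-t)\zeta_0+t\zeta_1$ is spread, and $\sco:=d(\zeta_1-\zeta_0)/d\zeta_t$ is bounded with mean zero. By convexity we may condition on $r=(r_1,\dots,r_n)$. We assume that at most $n/2$ weights are large, at a cost of $C/n$. Let $\Pi_t$ be the law of the node $Y$ given $r$ when the $X_j$ have law $\zeta_t$. It is a polynomial in $t$, and its derivative has density $\E_t[\sum_j\sco(X_j)\mid Y]$ with respect to $\Pi_t$. Hence
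\begin{equation}\label{eq:path}
H(\Pi_0,\Pi_1)\le\frac12\int_0^1\sum_j\big\|\E_t[\sco(X_j)\mid Y,(X_i)_{i\ne j}]\big\|_2\,dt .
\end{equation}

Let $\sco_T$ be the conditional expectation of $\sco$ given $\clip_T$, under $\zeta_t$. It is the analogue of $\sco$ for the clipped laws. For densities $f_0,f_1$ and $f_t=(1-t)f_0+tf_1$, we have $(\sqrt{f_0}+\sqrt{f_1})^2\le f_t/(t(1-t))$. It follows that
\begin{equation}\label{eq:score}
\|\sco_{2T}-\sco_T\|_2\le\|\sco_{2T}\|_2\le\frac{H_{2T}(\zeta_0,\zeta_1)}{\sqrt{t(1-t)}},\qquad\|\sco\|_2\le\sqrt{\frac2{t(1-t)}},
\end{equation}
and likewise for $\sco_1$. By martingale convergence, $\sco=\sco_1+\sum_T(\sco_{2T}-\sco_T)$ in $L^2$.

Let $K$ be the value of $K_{q_0+1}$ on the family $(r_i\phi(X_i))_{i:r_i\le1}$. Let $K^{(j)}\le K$ be the value of $K_{q_0}$ on the same family without the index $j$. Fix $(X_i)_{i\ne j}$ with $K^{(j)}<n$, and let $Q_x$ be the law of $Y$ when $X_j=x$. Put $\beta:=\gamma/8$ and $\lambda(r):=r^2\wedge r^\beta$. From \eqref{eq:hellinger} and $H\le\sqrt2$ we get $H(Q_x,Q_{x'})\le(K^{(j)})^C\lambda(r_j)$ for all $x,x'$, and
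\[
H(Q_x,Q_{x'})\le(K^{(j)})^C\lambda(r_j)\osc(T)^\beta\qquad\text{if }\clip_Tx=\clip_Tx'.
\]
Apply Lemma~\ref{lem:contraction} to each term of the martingale decomposition. Since $\sum_T\osc(T)^\beta T^{(k+1)/2}<\infty$, the conditional $L^2$ norm of $\E_t[\sco(X_j)\mid Y,(X_i)_{i\ne j}]$ is at most
\[
(K^{(j)})^C\lambda(r_j)D(\zeta_0,\zeta_1)/\sqrt{t(1-t)}.
\]
When $K^{(j)}\ge n$, we use the last bound in \eqref{eq:score}. Thus $\sqrt{t(1-t)}$ times the integrand of \eqref{eq:path} is at most
\[
D(\zeta_0,\zeta_1)\,\E_t\big[(K\wedge n)^C\mid r\big]^{1/2}\sum_j\lambda(r_j)+\sqrt2\,n\,\P_t(K\ge n\mid r)^{1/2}.
\]
By \eqref{eq:potter}, $n\E\lambda(r_1)^p\le C$ for $1\le p\le4$, so $\sum_j\lambda(r_j)$ has a bounded fourth moment. By Cauchy--Schwarz and Lemma~\ref{lem:moments}, the second moment of the last display over $r$ is at most $CD(\zeta_0,\zeta_1)^2+C/n$. Minkowski's inequality in \eqref{eq:path} completes the proof.
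\end{proof}

It remains to check that the laws arising in the network are spread. We call a law \emph{full} if it dominates $c$ times Lebesgue measure on the ball of radius $c$ about the origin, with $c$ independent of the widths. Since $\phi$ is a $C^1$ diffeomorphism near $0$, the image of a full law under $\phi$ dominates a multiple of Lebesgue measure on a fixed ball. In particular, full laws are spread.

\begin{lemma}\label{lem:full}
The law $\xi^{(1)}$ is spread, and it is full if the inputs are affinely independent. If $\zeta$ is spread, then $\cT\zeta$ is full. For $2\le j\le\ell$, the law $\xi^{(j)}$ is full with probability at least $1-Ce^{-c\un}$.
\end{lemma}

\begin{proof}
Suppose that $\langle e,\phi(\bY_1^{(1)})\rangle=0$ almost surely. Choose $\mathbf w$ in the support of $W^{(1)}_{1\cdot}$ such that the numbers $t_s=\langle\mathbf w,\bx_s\rangle$ are distinct. By continuity, $\sum_se_s\phi(t_s+b)=0$ for all $b\in\R$. The same identity holds for $\phi(\cdot+1)-\phi$. This function is integrable, and it is nonzero because $\phi$ is nonconstant with a limit at infinity. Taking Fourier transforms shows that $\sum_se_se^{i\omega t_s}$ vanishes for $\omega$ in an interval. Hence $e=0$, and $\xi^{(1)}$ is spread. For affinely independent inputs, $\bY_1^{(1)}$ is a surjective linear image of a vector whose density is bounded below near $0$, so its law is full.

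For the other claims, it suffices by induction to show that $\xi_v$ is full whenever the list $v$ is spread. With probability at least $c$, all weights are small and $K_{q_0}((r_jv_j)_j)\le C$, by Lemma~\ref{lem:moments}. Given such $r$, the density $h$ of $\sum_jr_jU_jv_j$ is even and log-concave, so it is maximal at $0$. Its second moment is bounded, so $h(0)\ge c$. Its gradient is bounded by Lemma~\ref{lem:smooth}. Hence $h\ge c$ on a fixed ball about $0$. The bias is smaller than any given constant with positive probability, so $\xi_v$ is full.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(i)}]
Let $\zeta^{(1)},\dots,\zeta^{(\ell)}$ be any deterministic spread laws such that
\begin{equation}\label{eq:comparison}
\zeta^{(1)}=\xi^{(1)},\qquad H^2\big(\zeta^{(j)},\cT_j\zeta^{(j-1)}\big)\le C/\un\quad(2\le j\le\ell).
\end{equation}
By Lemma~\ref{lem:full}, one choice is $\zeta^{(j)}=\cT_j\zeta^{(j-1)}$. The same lemma lets us discard the events on which some $\xi^{(j)}$ is not spread.

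Suppose that $\E D(\xi^{(j-1)},\zeta^{(j-1)})^2\le C/\un$, which is true for $j=2$. Lemma~\ref{lem:lipschitz} and \eqref{eq:comparison} give
\begin{equation}\label{eq:induction}
\E H^2\big(\cT_j\xi^{(j-1)},\zeta^{(j)}\big)\le C/\un .
\end{equation}
Given the layers before $j-1$, the nodes of layer $j-1$ are i.i.d.\ with law $\xi^{(j-1)}$. Thus \eqref{eq:layerD} and \eqref{eq:induction} give $\E D(\xi^{(j)},\zeta^{(j)})^2\le C/\un$. By induction, \eqref{eq:induction} holds for $j=\ell$.

Now apply \eqref{eq:layerTV} conditionally on the layers before $\ell-1$. Using \eqref{eq:induction} and the subadditivity of $H^2$, we obtain
\begin{equation}\label{eq:general}
\TV\big(P_m,(\zeta^{(\ell)})^{\otimes m}\big)\le C\big(\sqrt{m/\un}+m/m_*(n)\big).
\end{equation}
Finally, $\nu^{(\ell)}=\E\,\cT_\ell\xi^{(\ell-1)}$, so $H^2(\nu^{(\ell)},\zeta^{(\ell)})\le C/\un$ by convexity. We may therefore replace $\zeta^{(\ell)}$ by $\nu^{(\ell)}$ in \eqref{eq:general}.
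\end{proof}

\section{Dependence Above the Threshold}\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(ii)}]
Let $Q$ be an arbitrary law on $\R^k$, which may depend on the widths and on $m$. We construct a test that separates $Q^{\otimes m}$ from $P_m$.

Condition on the layers before $\ell-1$. By Lemma~\ref{lem:full}, outside an event of vanishing probability, the vectors $v_j=\phi(\bY_j^{(\ell-1)})$ are i.i.d.\ with a law $\rho$ that dominates $c$ times Lebesgue measure on a fixed ball $O$. The tests will not depend on $\rho$. Given $v$, the observed nodes $Y_1,\dots,Y_m$ are i.i.d.\ with law $\xi_v$. Put $A:=n/m_*(n)$, so that $mA/n\to\infty$. By passing to subsequences, we may assume that $m/n\to\infty$ or that $m=O(n)$.

\smallskip\noindent{\bf Case $m/n\to\infty$:}
Let $f(y)=\cos y_1$, so that $\xi_vf=\psi_B(1)\prod_j\psi_W(v_{j1}/a_n)$. Choose two small balls in $O$ such that $|\tilde u_1|^\alpha-|u_1|^\alpha\ge c$ for $u$ in the first and $\tilde u$ in the second. By \eqref{eq:cf}, changing one $v_j$ from $\tilde u$ to $u$ increases $\xi_vf$ by at least $c/n$. Lemma~\ref{lem:sperner} shows that $\sqrt n\,|\xi_vf-Qf|$ exceeds $\eps$ with probability at least $1-C\eps-o(1)$. The empirical mean of $f$ has conditional variance at most $1/m$. Hence the event
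\[
\Big|\frac1m\sum_if(Y_i)-Qf\Big|>(mn)^{-1/4}
\]
has probability tending to $1$ under $P_m$ and to $0$ under $Q^{\otimes m}$.

\smallskip\noindent{\bf Case $m=O(n)$:}
Now $A\to\infty$, so $d:=k-1\ge1$. Use the linear coordinates $y=(y_0,y')$, where $y_0$ is a nonzero multiple of $y_1-y_2$ and $y'=(y_2,\dots,y_k)$. The bias does not affect $y_0$. Choose the multiple so that, for some $c_0\in(0,1]$ and some cube $\mathcal C\subset\R^d$,
\[
\{s(1,z):1\le s\le1+c_0,\ z\in\mathcal C\}\subset O.
\]
Enlarge $V$ so that $|v_j|\le V$ in these coordinates.

Let $Z$ be a node with at most one of its summands $W_jv_j/a_n$ deleted. We need two tail bounds, both uniform in $v$ and $n$. First, truncation at level $x$, Chebyshev's inequality and \eqref{eq:potter} give
\begin{equation}\label{eq:tight}
\sup_{n,v}\P(|Z|>x)\to0\quad\text{as }x\to\infty .
\end{equation}
Second, there is a power of two $b\ge4$ such that
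\begin{equation}\label{eq:tail}
\P(Z_0\ge R/2)\le\pi(R/b)+CR^{-d}\qquad(R\ge b).
\end{equation}
To see this, truncate the normalized weights at $R/b$. The summands are then bounded by $M=VR/b$, with total variance $\sigma^2\le M^2g(R/b)$. Bennett's inequality \cite[Theorem 2.9]{BLM13} bounds the probability that their sum exceeds $x=R/2$ by $(e\sigma^2/(Mx))^{x/M}\le CR^{-\gamma b/(2V)}$. It suffices to take $b$ large.

\smallskip\noindent{\it Step 1: the scales.}
Fix a small $\eps>0$. The constants $c,C$ below do not depend on $\eps$. Let $R$ range over the powers of two in $[1,(\eps n)^{1/d}]$, and put
\[
\pi_R:=\pi(4R),\qquad\Sigma:=\sum_R\pi_R^2R^d .
\]
Since $\pi$ is nonincreasing, \eqref{eq:threshold} gives $A^2\le C+C\Sigma/\eps$. Let $b':=(2(4b)^d)^{1/2}$, and let $R_0\ge b$ be a constant to be chosen in Step 2. Call $R$ \emph{good} if
\[
\pi(R/b)\le b'\pi_R,\qquad R\ge R_0,\qquad\pi_R\ge R^{-d},\qquad m\pi_R\ge1 .
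\]
Scales that violate the first condition contribute at most $b'^{-2}\sum_R\pi(R/b)^2R^d\le\Sigma/2+C$ to $\Sigma$. Scales that violate one of the others contribute at most $C+2n/m^2$, which is $o(A^2)$. Therefore
\begin{equation}\label{eq:Theta}
\Theta^2:=\sum_{R\text{ good}}\pi_R^2R^d\quad\text{satisfies}\quad\frac{m\Theta}n\to\infty .
\end{equation}
By \eqref{eq:tail}, $\P(Z_0\ge R/2)\le C\pi_R$ at every good scale.

\smallskip\noindent{\it Step 2: one cone.}
Fix smooth functions $\chi$ on $\R$ and $\eta$ on $\R^d$ with values in $[0,1]$. We require that $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$, and that $\eta(z)=1$ for $|z|\le1$ and $\eta(z)=0$ for $|z|\ge2$. Let $\kappa\ge1$ be a large constant. For a good $R$, put $\theta:=\kappa/R$. For $z$ in a grid of mesh $4\theta$ in the central half of $\mathcal C$, define
\[
f_{R,z}(y):=\chi(y_0/R)\,\eta\big((y'/y_0-z)/\theta\big).
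\]
We take $R_0$ large in terms of $\kappa$, so that $\theta$ is small. Then $\sum_zf_{R,z}\le\ind_{\{y_0\ge R\}}$, and the first and second derivatives of $f_{R,z}$ are bounded by a constant that does not depend on $\kappa$.

Let $s$ be uniform on $[1,1+c_0]$ and let $e$ be independent and uniform on the ball of radius $1/2$ in $\R^d$. With $e_1$ a fixed unit vector, put
\[
u:=s(1,z+\theta e),\qquad\tilde u:=s(1,z+\theta e+3\theta e_1).
\]
Then $\rho\ge\frac p2(\Law(u)+\Law(\tilde u))$ with $p=c\theta^d$. We claim that changing one $v_j$ from $\tilde u$ to $u$ increases $\xi_vf_{R,z}$ by at least $\pi_R/(4n)$, whatever the other entries of $v$ are.

Write $f=f_{R,z}$ and $\omega=W_j/a_n$, and let $Z$ be the node without its $j$-th summand. The increase is $\E[f(Z+\omega u)-f(Z+\omega\tilde u)]$.

Suppose first that $|\omega|\le R/4$. Both terms vanish unless $Z_0\ge R/2$. We have $|u-\tilde u|\le6\theta$, so after averaging over the sign of $\omega$ their difference is at most $C\theta\min(\omega^2,|\omega|)$ in absolute value. By \eqref{eq:potter}, $n\E[\min(\omega^2,|\omega|);|\omega|\le R]\le CR^{1-\gamma}$. This range of $\omega$ thus contributes at most $C\kappa R^{-\gamma}\pi_R/n$ in absolute value.

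Suppose next that $|\omega|>R/4$ and $|Z|\le c_1\kappa$, where $c_1$ is a small constant independent of $\kappa$. For $R_0$ large, $|Z_0+\omega s|\ge R/8$. Adding $Z$ to $\omega u$ or to $\omega\tilde u$ then changes $y'/y_0$ by at most $\theta/2$. Hence $f(Z+\omega\tilde u)=0$, and $f(Z+\omega u)=1$ if $\omega\ge4R$.

Let $\eps_\kappa$ be the supremum in \eqref{eq:tight} at $x=c_1\kappa$. Since $\pi(R/4)\le b'\pi_R$, the increase is at least
\[
\frac{\pi_R}n\Big(\frac{1-\eps_\kappa}2-b'\eps_\kappa-C\kappa R^{-\gamma}\Big).
\]
Choosing first $\kappa$ and then $R_0$ large proves the claim. From now on, constants may depend on $\kappa$. The number of grid points is of order $R^d$, and $np\ge cnR^{-d}\ge c/\eps$. By Lemma~\ref{lem:sperner},
\begin{equation}\label{eq:cone}
\P\Big(R^d(\xi_vf_{R,z}-Qf_{R,z})^2\ge c\eps^2\pi_R^2/n\Big)\ge1-C\sqrt\eps .
\end{equation}

\smallskip\noindent{\it Step 3: the test.}
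Suppose that $Q(y_0\ge R)>\pi_R/\eps$ for some good $R$. Count the observations with $y_0\ge R$. Under $P_m$ the count has mean at most $Cm\pi_R$. Under $Q^{\otimes m}$ it is binomial with mean greater than $m\pi_R/\eps\ge1/\eps$. Comparing it with $m\pi_R/(2\eps)$, and using the inequalities of Markov and Chebyshev, gives $\TV(P_m,Q^{\otimes m})\ge1-C\eps$.

Otherwise, at each good scale, at least half of the grid points satisfy
\begin{equation}\label{eq:light}
Qf_{R,z}\le C\pi_RR^{-d}/\eps .
\end{equation}
Let $a=(R,z)$ run over the pairs that satisfy \eqref{eq:light}, and write $R_a$ for the scale of $a$. Define
\[
\Phi:=\big(R_a^{d/2}(f_a-Qf_a)\big)_a,\qquad G(\xi):=|\xi\Phi|^2,\qquad\widehat G:=\frac1{m(m-1)}\sum_{i\ne i'}\langle\Phi(Y_i),\Phi(Y_{i'})\rangle .
\]
The lower bounds in \eqref{eq:cone} add up to at least $c\eps^2\Theta^2/n$. Apply Markov's inequality to the sum of those that fail. This gives
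\begin{equation}\label{eq:signal}
\P\big(G(\xi_v)\ge G_0\big)\ge1-C\sqrt\eps,\qquad G_0:=c\eps^2\Theta^2/n .
\end{equation}

If the $Y_i$ are i.i.d.\ with any law $\xi$, then $\E\widehat G=G(\xi)$ and
\[
\Var\widehat G\le4\|\Gamma\|^2/m^2+4\|\Gamma\|G(\xi)/m,
\]
where $\|\Gamma\|$ is the Hilbert--Schmidt norm of the covariance matrix of $\Phi$ under $\xi$. This matrix is dominated by the second-moment matrix of $(R_a^{d/2}f_a)_a$. At each scale $R$ we have $\sum_z(\xi(f_{R,z}f_a))^2\le(\xi f_a)^2$. Summing over $R\le R_a$, and using \eqref{eq:light} and $R_a^d\le n$, we get
\[
\|\Gamma\|^2\le4\sum_aR_a^{2d}(\xi f_a)^2\le C\Theta^2/\eps^2+8nG(\xi).
\]
By \eqref{eq:Theta}, both $\Theta^2/(m^2G_0^2)$ and $n/(m^2G_0)$ tend to $0$. Chebyshev's inequality now shows that the event $\{\widehat G>G_0/2\}$ has probability tending to $0$ when $\xi=Q$, and to $1$ uniformly over all $\xi$ with $G(\xi)\ge G_0$. With \eqref{eq:signal}, this gives $\TV(P_m,Q^{\otimes m})\ge1-C\sqrt\eps-o(1)$. Since $\eps$ is arbitrary, the proof is complete.
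\end{proof}

\section{Convergence to the Stable Limit in Total Variation}

The infinite-width limit $\mu^{(\ell)}$ of \cite[Section 5]{JLLY21} is defined by $\mu^{(1)}=\xi^{(1)}$ and
\[
\int e^{i\langle t,y\rangle}\mu^{(\ell)}(dy)=\psi_{B^{(\ell)}}(\langle t,\ind\rangle)\exp\Big(-c_{\alpha_\ell}\int|\langle t,\phi(x)\rangle|^{\alpha_\ell}\mu^{(\ell-1)}(dx)\Big).
\]
Theorem~\ref{thm:main}(ii) applies in particular to $Q=\mu^{(\ell)}$. For stable weights, the next result shows that $m_*(n)$ is also the threshold for convergence to this limit, under the same conditions on the widths and inputs.

\begin{theorem}\label{thm:stable}
If the weights of layer $j$ are S$\alpha_j$S for $2\le j\le\ell$, then \eqref{eq:upper} holds with $\mu^{(\ell)}$ in place of $\nu^{(\ell)}$.
\end{theorem}

\begin{proof}
If $\mu^{(j-1)}$ is spread, then the characteristic function of $\mu^{(j)}$ is positive and integrable. So $\mu^{(j)}$ has a continuous density that is positive at $0$, and it is full. Hence all the $\mu^{(j)}$ are spread. In view of \eqref{eq:general}, it remains to verify \eqref{eq:comparison} for $\zeta^{(j)}=\mu^{(j)}$.

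Fix a layer $j$ with fan-in $n$, and let $X$ have law $\mu^{(j-1)}$. Write $\psi_W(t/a_n)=e^{-s_n|t|^\alpha}$. For $\alpha<2$, the tail of a stable law is a constant multiple of $t^{-\alpha}(1+O(t^{-\alpha}))$ \cite[Section 2.5]{Zol86}. The definition of $a_n$ and \eqref{eq:cf} then give $ns_n=c_\alpha+O(1/n)$. For $\alpha=2$ the same estimate follows from the Gaussian tail bound.

Let $\cL_u$ be the generator of the L\'evy process with exponent $|\langle t,u\rangle|^\alpha$. For $|u|\le V$, it is uniformly bounded from the Sobolev space $W^{p+2,1}$ to $W^{p,1}$. Put $\cL:=\E\cL_{\phi(X)}$. Let $\sigma_0$ be the law of $W\phi(X)/a_n$, and let $\sigma_1$ be the law at time $c_\alpha/n$ of the process generated by $\cL$. Then $\cT_j\mu^{(j-1)}$ and $\mu^{(j)}$ are the convolutions of the law of $B\ind$ with $\sigma_0^{*n}$ and $\sigma_1^{*n}$. By Taylor's formula for the semigroups, both $\sigma_0*f$ and $\sigma_1*f$ equal $f+(c_\alpha/n)\cL f$ up to an $L^1$ error of $Cn^{-2}\|f\|_{W^{4,1}}$. Thus
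\begin{equation}\label{eq:swap}
\|(\sigma_0-\sigma_1)*f\|_1\le Cn^{-2}\|f\|_{W^{4,1}}.
\end{equation}

The law $\sigma_1^{*\lfloor n/2\rfloor}$ is a fixed nondegenerate stable law, dilated by a factor of order one. Its density is therefore bounded in $W^{4,1}$. Next consider $\sigma_0^{*\lfloor n/2\rfloor}$. Outside an event of probability $Cn^{-2}$, at least $n/4$ of its weights are small and the corresponding $K_{q_0}$ is below $n$. By Lemmas~\ref{lem:smooth} and~\ref{lem:moments}, this law is the sum of a function bounded in $W^{4,1}$ and a measure of mass at most $Cn^{-2}$. Each term of
\[
\sigma_0^{*n}-\sigma_1^{*n}=\sum_{i=1}^n\sigma_0^{*(i-1)}*(\sigma_0-\sigma_1)*\sigma_1^{*(n-i)}
\]
has one of these two laws as a factor. By \eqref{eq:swap}, the sum has total variation at most $C/n$. Since $H^2\le2\TV$, this proves \eqref{eq:comparison}.
\end{proof}

\appendix

\section{Auxiliary Lemmas}

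The first lemma is a birthday bound for samples observed through channels of different resolutions. It is related to the noisy de Finetti theorem of \cite{HN24}, which treats a single channel. We use the chain rule for relative entropy, with the most informative observations placed first.

\begin{lemma}\label{lem:birthday}
Let $v_1,\dots,v_n$ be i.i.d., and let $J_1,\dots,J_N$ be i.i.d.\ uniform on $\{1,\dots,n\}$ and independent of $v$. Given these, let $Z_a$, $a\le N$, be independent with laws $Q_a(\cdot\mid v_{J_a})$. Suppose that $Q_a(\cdot\mid u)$ has a density $q_a(z\mid u)\le q_a^*(z)$ with $\int q_a^*\le M_a$, or else put $M_a=\infty$. Then
\[
\TV\Big(\Law(Z_1,\dots,Z_N),\bigotimes_a\Law(Z_a)\Big)\le2\Delta,\qquad\Delta^2:=\frac1{n^2}\sum_{a<a'}M_a\wedge M_{a'}\wedge n .
\]
\end{lemma}

\begin{proof}
Order the indices so that $M_1\ge M_2\ge\cdots$, and let $N_0$ be the number of $a$ with $M_a>n$. Given that $J_1,\dots,J_{N_0}$ are distinct, $Z_1,\dots,Z_{N_0}$ are independent with the correct marginals. Distinctness fails with probability at most $\binom{N_0}2/n\le\Delta^2$.

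Let $a>N_0$, and put $\bar q_a=\E q_a(\cdot\mid v_1)$ and $\mathcal J=\{J_1,\dots,J_{a-1}\}$. Given $(J_{a'},v_{J_{a'}},Z_{a'})_{a'<a}$, the density of $Z_a$ is
\[
\bar q_a+\frac1n\sum_{j\in\mathcal J}\big(q_a(\cdot\mid v_j)-\bar q_a\big).
\]
Given $\mathcal J$, the summands are independent and centered. The expected $\chi^2$-divergence of this density from $\bar q_a$ is therefore at most
\[
\frac{a-1}{n^2}\int\frac{\Var q_a(z\mid v_1)}{\bar q_a(z)}\,dz\le\frac{(a-1)M_a}{n^2}.
\]
This also bounds the mutual information between $Z_a$ and $(Z_{a'})_{a'<a}$. By the chain rule, the relative entropy of $\Law(Z_1,\dots,Z_N)$ with respect to $\Law(Z_1,\dots,Z_{N_0})\otimes\bigotimes_{a>N_0}\Law(Z_a)$ is at most $\Delta^2$. Pinsker's inequality bounds the required distance by $\min(1,\Delta^2+\Delta)\le2\Delta$.
\end{proof}

The next proof uses Glaeser's inequality for nonnegative functions. It also uses the idea, familiar from \cite{BCG14}, of controlling Fisher information by writing a density as a convolution.

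\begin{lemma}\label{lem:smooth}
Suppose that $K:=K_{q_0}(x)<\infty$. Then $S=\sum_jU_jx_j$ has a density $h$ which, together with its derivatives up to order four, is bounded by $K^Cw$. Let $h_u$ be the density of $S+rUu$, where $r>0$ is fixed and $U$ is independent and uniform on $[-1,1]$. For $|u|,|u'|\le V$,
\begin{align}
\big|\sqrt{h_u}-\sqrt{h_{u'}}\big|&\le K^Cr^2|u-u'|\sqrt w\qquad\text{if }r\le1,\label{eq:pointwise}\\
H(h_u,h_{u'})&\le K^C(r\wedge r^2)|u-u'|\qquad\text{for all }r.\label{eq:hellinger}
\end{align}
\end{lemma}

\begin{proof}
Enlarge the sets in \eqref{eq:K} to a partition of the index set. The inequality $(\sin t/t)^2\le(1+t^2/3)^{-1}$ shows that the characteristic function of $\sum_{j\in G}U_jx_j$ is at most $(1+|t|^2/(3K))^{-1/2}$ in modulus. By Khintchine's inequality, its derivatives up to order $k+1$ are bounded by $K^C$.

Write $h=f_1*f_2$, where each $f_i$ uses $2k+4$ of the sets $G$. By Leibniz's rule, the Fourier transform of $f_i$ and its derivatives up to order $k+1$ are bounded by $K^C(1+|t|)^{-k-3}$. By Fourier inversion, $f_i$ and its derivatives up to order two are bounded by $K^Cw$. Since $w*w\le Cw$, the first claim follows.

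If $f\ge0$, and both $f$ and $|\nabla^2f|$ are at most $M$ on the unit ball about $y$, then a Taylor expansion with step $\sqrt{f(y)/M}$ gives $|\nabla f(y)|\le\frac32\sqrt{Mf(y)}$. Hence $f_i+|\nabla f_i|\le K^C\sqrt{wf_i}$. Placing at most one derivative on each factor of $f_1*f_2$ and using Cauchy--Schwarz, we obtain
\[
|\nabla h|+|\nabla^2h|\le K^C\sqrt{wh}.
\]
Differentiation and an integration by parts in $U$ give
\[
\nabla_uh_u(y)=-r\,\E\big[U\nabla h(y-rUu)\big]=\frac{r^2}2\,\E\big[(1-U^2)\nabla^2h(y-rUu)u\big].
\]
By Cauchy--Schwarz again,
\[
|\nabla_uh_u(y)|^2\le K^C(r\wedge r^2)^2\,h_u(y)\,\E w(y-rUu).
\]
The last factor has bounded integral, and it is at most $Cw(y)$ when $r\le1$. Integrating along the segment from $u$ to $u'$ proves \eqref{eq:pointwise} and \eqref{eq:hellinger}.
\end{proof}

\begin{lemma}\label{lem:moments}
Let $n/4\le n'\le n$, and let $r_1,\dots,r_{n'}$ be as in Section~\ref{sec:upper}, conditioned to be at most $1$. Let $v_1,\dots,v_{n'}$ be either a fixed spread list with $|v_j|\le V$, or independent copies of $\phi(X)$ for $X$ with a spread law. Then $K:=K_q((r_jv_j)_j)$ satisfies
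\[
\E(K\wedge n)^p\le C_pq^{C_p}\qquad\text{for all }p,q\ge1 .
\]
In particular, $\P(K\ge n)\le C_pq^{C_p}n^{-p}$.
\end{lemma}

\begin{proof}
The random case follows from the fixed one, since the list fails to be spread with probability at most $Ce^{-cn}$. We may assume $q\le cn$, as the claim is trivial otherwise. The sum $\sum_jr_j^2$ has bounded terms and bounded mean, so it has a bounded exponential moment.

Suppose that $\sum_jv_jv_j^\top\succeq\delta n'\mathrm{Id}$. Cover the ball of radius $V$ by $L$ disjoint cubes of diameter $\sqrt\delta/4$. Call a cube heavy if it contains at least $\delta n'/(2V^2L)$ of the $v_j$. For a unit vector $e$, the other cubes contribute at most $\delta n'/2$ to $\sum_j\langle e,v_j\rangle^2$. Hence $|\langle e,\cdot\rangle|\ge\sqrt\delta/4$ throughout some heavy cube.

Divide the indices of each heavy cube into $q$ parts of size at least $cn/q$. Let $G_i$ be the union of the $i$-th parts. Then
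\[
\sum_{j\in G_i}r_j^2v_jv_j^\top\succeq\frac\delta{16}\Big(\min_{\mathcal P}\sum_{j\in\mathcal P}r_j^2\Big)\mathrm{Id},
\]
where $\mathcal P$ runs over all the parts. For $1\le\theta\le n$, inequality \eqref{eq:potter} gives $n\E[1-e^{-\theta r_1^2}]\ge c\theta^{\gamma/2}-C$. Therefore
\[
\P\Big(\sum_{j\in\mathcal P}r_j^2\le1/\theta\Big)\le e\,\E e^{-\theta\sum_{j\in\mathcal P}r_j^2}\le Ce^{-c\theta^{\gamma/2}/q}.
\]
A union bound gives $\P(K>\theta)\le Cqe^{-c\theta^{\gamma/2}/q}$ for $1\le\theta\le n$, and we integrate.
\end{proof}

The following is a conditional form of the known fact that the Hellinger diameter of a channel bounds its contraction coefficient \cite{OP22}.

\begin{lemma}\label{lem:contraction}
Let $Y$ have law $Q_X$ given $X$, and let $\varphi$ be a measurable map. Suppose that $H(Q_x,Q_{x'})\le\eta$ whenever $\varphi(x)=\varphi(x')$. If $\E[F(X)\mid\varphi(X)]=0$, then
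\[
\|\E[F(X)\mid Y]\|_2\le\sqrt2\,\eta\,\|F(X)\|_2 .
\]
\end{lemma}

\begin{proof}
Let $X'$ be a conditionally independent copy of $X$ given $\varphi(X)$. By Cauchy--Schwarz, $(Q_Xf-Q_{X'}f)^2\le2\eta^2(Q_Xf^2+Q_{X'}f^2)$. Hence $\E\Var(Q_Xf\mid\varphi(X))\le2\eta^2\E f(Y)^2$. Since $F(X)$ is conditionally centered, $\E[F(X)f(Y)]\le\sqrt2\,\eta\|F(X)\|_2\|f(Y)\|_2$ for every square-integrable $f(Y)$.
\end{proof}

The last lemma is Erd\H{o}s's antichain argument \cite{Erd45}, combined with a Bernoulli decomposition as in \cite{AGKW09}.

\begin{lemma}\label{lem:sperner}
Let $v_1,\dots,v_n$ be i.i.d.\ with law $\rho$. Suppose that $\rho\ge\frac p2(\Law(u)+\Law(\tilde u))$ for a random pair $(u,\tilde u)$. Suppose also that changing any one argument of $F$ from $\tilde u$ to $u$ always increases $F$ by at least $\delta$. Then, for all $x\in\R$ and $\eps>0$,
\[
\P\big(|F(v_1,\dots,v_n)-x|\le\eps\delta\sqrt{np}\big)\le C\big(\eps+(np)^{-1/2}\big),
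\]
with $C$ an absolute constant.
\end{lemma}

\begin{proof}
Generate each $v_j$, with probability $p$, by drawing a copy of $(u,\tilde u)$ and choosing one of its two entries with a fair coin. Otherwise draw $v_j$ from the residual law. Condition on everything except the coins. Outside an event of probability $4/(np)$, there are $N\ge np/2$ coins. The outcomes for which $F$ lies in a given half-open interval of length $\delta$ form an antichain in $\{0,1\}^N$. By Sperner's theorem they have probability at most $N^{-1/2}$. At most $2\eps\sqrt{np}+1$ such intervals are needed.
\end{proof}

\end{document}
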